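# Learning Coefficients Measure Tensor Rank: Basin Selection for Modular Addition, Groups and Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Singular learning theory describes grokking as a move towards the zero-loss basin with the smallest local learning coefficient (LLC). To identify that basin one must bound the LLC from below at every solution, however degenerate. We prove such bounds for bilinear networks with $K$ neurons in dimension $n$, for widths up to a constant times $n^2$. At every parameter, the excess $2\lambda-Kn$ is within constant factors of $n$ times an explicit count of multiplications. For finite groups and for matrix multiplication, the smallest LLC at width $o(n^2)$ is $Kn/2+(1+o(1))nR$, where $R$ is the tensor rank. Learning coefficients therefore determine the matrix multiplication exponent. For addition modulo a large odd $p$, the smallest LLC is exactly $\big(Kp+3(p-1)^2\big)/2$, and it is attained precisely by Fourier circuits with three neurons per frequency. The rank formula extends to quadratic networks up to an additive $O(p^2)$. For these networks we also prove that a small LLC forces a large Hessian trace.

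## 1 Introduction

A network trained on modular arithmetic can fit its data long before it generalises (Power et al., 2022). Cullen, Estan-Ruiz, Danait and Li (2026) interpret this as basin selection: the LLC ranks the zero-loss basins, and grokking is a transition to the one that dominates the posterior. For a quadratic network of width $K$ they derive the late-stage value $K(3p-1)/2$, assuming that the solution is a generic point of a non-defective secant variety.

This leaves open which basin dominates. A wide network can compute the same table by many algorithms, and the LLC drops exactly where genericity fails. Exhibiting a solution gives only an upper bound on the smallest LLC. A lower bound must also cover solutions in which neurons vanish, coincide, cancel or crowd into subspaces.

We prove lower bounds that hold at all of these points. They show that the LLC ranks solutions by a classical measure of algorithmic cost, the number of multiplications.

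**Contributions.**

- In Section 4, we determine the excess LLC of a bilinear network at every parameter, up to absolute constants.
- In Section 5, we find the sharp constant for group multiplication and matrix multiplication. For abelian groups we compute the learning coefficient exactly and classify the solutions that attain it.
- In Section 6, we transfer the bounds to the quadratic network of Cullen et al. and show that the LLC and the Hessian trace favour different solutions.

## 2 Background

### 2.1 The Local Learning Coefficient

**Volume and the LLC.** Let $L\ge0$ be a polynomial loss with $L(\theta)=0$. On a small neighbourhood of $\theta$, the set $\{L\le\varepsilon\}$ has volume of order $\varepsilon^{\lambda(\theta)}$, up to a power of $\log(1/\varepsilon)$. The exponent $\lambda(\theta)$ is the LLC (Watanabe, 2009; Lau et al., 2023). If the zero set contains a submanifold of codimension $r$ through $\theta$, then $2\lambda(\theta)\le r$.

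**Basin selection.** The *learning coefficient* is the minimum of the LLC over the zero set. Take a smooth positive prior on a large ball. As $\beta\to\infty$, the posterior proportional to $e^{-\beta L}$ concentrates near the points attaining this minimum. We call these points the *selected* solutions.

### 2.2 Related work

**Closed-form learning coefficients.** Exact values are known for reduced rank regression and deep linear networks (Aoyagi and Watanabe, 2005; Lehalleur and Rimányi, 2024). The closest result for our model is the upper bound of Yoshida and Watanabe (2023) for tensor decomposition. Graziani (2026) computes the coefficient of a polynomial network when the differential has maximal rank along the whole real fibre, and gives upper bounds where the rank drops. Our lower bounds need no hypothesis on the fibre.

**Algorithms learned by networks.** Fourier circuits for modular addition were described by Nanda et al. (2023) and Gromov (2023). They have been derived from margin maximisation (Morwani et al., 2024) and from gradient flow (He et al., 2026). Networks can find fast matrix multiplication when their width is restricted (Elser, 2016; Andreini et al., 2026). Here the width may far exceed the rank. The ranks of abelian group algebras are classical (Winograd, 1977; Alder and Strassen, 1981).

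**Techniques.** We bound singularities by degeneration, as in Aizenbud and Avni (2016), with weights akin to the positive matchings of Conca and Welker (2019). Our use of Hölder's inequality comes from the circle method. We also use blow-ups of matrix spaces (Derksen and Makam, 2017), the diagonal codes of Roth (1991), the splitting theorem of Lovitz and Petrov (2021), and the stationarity lemma of Blomenhofer and Casarotti (2023).

## 3 Problem Set-up

### 3.1 Bilinear tasks

A task is a tensor $T\in(\mathbb R^n)^{\otimes3}$. Its real rank $R(T)$ is the least number of multiplications in a bilinear algorithm for it. A group $G$ of order $n$ gives the task
$$T_G=\sum_{a,b\in G}e_a\otimes e_b\otimes e_{ab},$$
and modular addition is the case $G=\mathbb Z_p$. Multiplication of $d\times d$ matrices gives a task $M_d$ with $n=d^2$. Its rank is $d^{\omega+o(1)}$, where $\omega<3$ is the matrix multiplication exponent (Bürgisser et al., 1997).

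Applying a linear functional to one factor of $T$ gives a matrix, called a *slice*. Let $s(T)$ be the least $s$ such that, in each factor, the functionals whose slices have rank at most $s$ span the dual space. Matrix units give $s(M_d)\le d$.

The slices of $T_G$ are multiplication matrices of $\mathbb R[G]$, up to permuting indices. This algebra is a product of matrix algebras over $\mathbb R$, $\mathbb C$ and $\mathbb H$. Multiples of matrix units therefore give $s(T_G)\le2\sqrt n$, and $s(T_G)\le 2$ when $G$ is abelian.

### 3.2 Model architectures

The *bilinear network* has neurons $\theta_j=(x_j,y_j,z_j)\in(\mathbb R^n)^3$ for $j\le K$. On input $(a,b)$ it outputs $\sum_jx_j(a)y_j(b)z_j$. Its population loss is
$$L(\theta)=\tfrac12\|\Phi(\theta)-T\|^2,\qquad \Phi(\theta)=\sum_{j=1}^K x_j\otimes y_j\otimes z_j .$$
We write $\lambda(\theta)$ for the LLC at $\theta$ with $T=\Phi(\theta)$, and $\lambda_K(T)$ for the learning coefficient of $T$. A neuron is *active* if all three of its vectors are non-zero.

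The *quadratic network*, for a group of order $p$, outputs $\sum_j\big(u_j(a)+u'_j(b)\big)^2v_j$ with $u_j,u_j',v_j\in\mathbb R^p$. As in Cullen et al., its loss is half the squared norm of the residual after subtracting the mean over inputs. We use all $p^2$ inputs, and write $\lambda^Q(\theta)$ and $\lambda_K^Q(G)$ for the two coefficients.

Throughout, a *solution* is a parameter with zero loss.

## 4 The LLC at an Arbitrary Point

Subspaces $U,V,W\subset\mathbb R^n$ *cover* neuron $j$ if $x_j\in U$, $y_j\in V$ or $z_j\in W$. Define the *multiplication count*
$$\kappa(\theta)=\min_{U,V,W}\Big[n(\dim U+\dim V+\dim W)+\#\{\text{uncovered neurons}\}\Big].$$
The neurons with $x_j\in U$ can be merged into $n\dim U$ products, and likewise for $V$ and $W$. Hence
$$R(\Phi(\theta))\le\kappa(\theta)\le\#\{\text{active neurons}\}.$$

**Theorem 4.1.** *Let $n$ be sufficiently large and $K\le n^2/3000$. Then every $\theta$ satisfies*
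$$Kn+\frac{n\,\kappa(\theta)}{600}\;\le\;2\lambda(\theta)\;\le\;Kn+2n\,\kappa(\theta).$$

The proof is in Appendix B. Minimising over solutions gives the following.

**Corollary 4.2.** *In the same range, every tensor with $R(T)\le K$ satisfies*
$$\frac{nR(T)}{600}\le 2\lambda_K(T)-Kn\le2nR(T).$$

Thus the width contributes $Kn/2$ to every basin, and the remainder measures the cost of the algorithm that the basin implements.

## 5 From Basin Selection to Optimal Algorithms

| Network | Task | Twice the learning coefficient | Result |
|---|---|---|---|
| Bilinear | Any tensor | $Kn+\Theta(nR)$ | Corollary 4.2 |
| Bilinear | Groups, matrix multiplication | $Kn+(2+o(1))nR$ | Corollary 5.2 |
| Bilinear | Addition modulo odd $p$ | $Kp+3(p-1)^2$ | Theorem 5.3 |
| Quadratic | Groups of order $p$ | $Kp+(2+o(1))pR+O(p^2)$ | Theorem 6.1 |

*Table 1: The formulas proved here. Each result states its range of widths.*

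### 5.1 Groups and matrix multiplication

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. For each $\delta\in(0,1)$ there is $\eta>0$ such that, if $n$ is sufficiently large, $K\le\eta n^2$ and $s(T)\le\eta n$, then every solution satisfies*
$$2\lambda(\theta)\ge Kn+(2-\delta)\,nR(T)+c\,n\big(\kappa(\theta)-R(T)\big).$$

The proof is in Appendix D. Comparing it with the upper bound of Corollary 4.2 gives both the coefficient and the selected basin.

**Corollary 5.2.** *Let $T$ be $T_G$ or $M_d$, with $n\to\infty$ and $R(T)\le K=o(n^2)$. Then*
$$\lambda_K(T)=\tfrac12Kn+(1+o(1))\,nR(T),$$
*and every selected solution has $\kappa(\theta)=(1+o(1))R(T)$. In particular,*
$$\omega=\lim_{d\to\infty}\frac{\log\big(2\lambda_{d^3}(M_d)-d^5\big)}{\log d}-2 .$$

At width $d^3$ the schoolbook algorithm is available. It has $\kappa=d^3$, since each covering dimension costs $d^2$ and covers at most $d$ neurons. The posterior rejects it in favour of an algorithm with asymptotically the fewest multiplications possible.

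### 5.2 Modular addition

Let $G$ be abelian of order $n$, with $n_1$ real characters and $n_2$ conjugate pairs of non-real characters. Its rank is $R=n_1+3n_2$. Call a solution a *Gauss–Fourier circuit* if its active neurons consist of:

- one neuron for each real character $\chi$, with all three vectors proportional to $\chi$;
- three neurons for each pair $\{\chi,\bar\chi\}$, with all vectors in the plane spanned by $\operatorname{Re}\chi$ and $\operatorname{Im}\chi$.

Each triple multiplies two complex Fourier coefficients using three real products.

**Theorem 5.3.** *There is an absolute constant $\eta>0$ such that, for $n$ sufficiently large and $R\le K\le\eta n^2$,*
$$2\lambda_K(T_G)=Kn+2nR-2n_1-10n_2 .$$
*The selected solutions are exactly the Gauss–Fourier circuits. Every other solution has LLC larger by at least $n/20$. In particular, for addition modulo an odd $p$,*
$$\lambda_K=\frac{Kp+3(p-1)^2}{2}.$$

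The proof is in Appendix E.

## 6 Consequences for Quadratic Networks

### 6.1 Scaling with width

For a quadratic network, let $\kappa(\theta)$ be the multiplication count of the mean-zero parts of $(u_j,u_j',2v_j)$, taken in dimension $p-1$.

**Theorem 6.1.** *For each $\delta\in(0,1)$ there is $\eta>0$ such that the following holds for $p$ sufficiently large. If $G$ has order $p$, $R=R(T_G)$ and $R+2p\le K\le\eta p^2$, then*
$$(2-\delta)pR\;\le\;2\lambda_K^Q(G)-Kp\;\le\;2pR+2p^2,$$
*and every selected solution has $\kappa(\theta)\le(1+\delta)R+O(p)$. For addition modulo an odd $p$ and $2p\le K\le\eta p^2$,*
$$(3-\delta)p^2\le2\lambda^Q_K(\mathbb Z_p)-Kp\le4p^2 .$$

**Remark.** The coefficient of the dominant basin grows by about $p/2$ per neuron, a third of the generic rate. Cullen et al. read linear growth in $K$ as evidence that a wide solution is not a small one padded with redundant neurons. Theorem 6.1 shows that padded solutions also have linear growth.

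### 6.2 The LLC and the Hessian trace

Cullen et al. observe that, after generalisation, the estimated LLC falls while the trace of the Hessian $H$ rises. On the set of solutions, the two quantities obey a trade-off.

**Theorem 6.2.** *There are absolute constants $c,\eta>0$ such that, for addition modulo a sufficiently large odd $p$ and $2p\le K\le\eta p^2$, every solution satisfies*
$$\big(2\lambda^Q(\theta)-K(p-1)\big)\,\big(\operatorname{Tr}H(\theta)\big)^3\ge c\,p^{10}.$$
*The infimum of $\operatorname{Tr}H$ over solutions is $\Theta(p^3K^{-1/3})$.*

A solution whose trace is within a constant factor of the infimum therefore has excess LLC at least of order $pK$, whereas the minimum excess is $\Theta(p^2)$. Conversely, every selected solution is sharper than the flattest ones by a factor $\Omega((K/p)^{1/3})$. This bears on optimisation because SGD with label noise descends $\operatorname{Tr}H$ along a manifold of minimisers (Li et al., 2022). Both theorems are proved in Appendix F.

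## 7 Conclusion

In bilinear and quadratic networks, basin selection by the LLC is selection for few multiplications. In the bilinear model it singles out the optimal Fourier algorithms for modular addition, and asymptotically optimal algorithms for groups and matrices. Flatness, as measured by the Hessian trace, ranks solutions differently.

**Limitations.** The results concern the population loss and the low-temperature posterior. They do not describe training on a subset of the table or the time needed to reach a basin. The constants are not optimised, and the theorems do not cover moduli as small as those used in experiments. For modular addition in the quadratic network, the coefficient of $p^2$ in $2\lambda^Q_K-Kp$ is located only between $3$ and $4$.

## References

- A. Aizenbud, N. Avni. Representation growth and rational singularities of the moduli space of local systems. *Invent. Math.*, 2016.
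- A. Alder, V. Strassen. On the algorithmic complexity of associative algebras. *Theoret. Comput. Sci.*, 1981.
- P. Andreini et al. Neural learning of fast matrix multiplication algorithms: a geometric perspective. arXiv:2602.21797, 2026.
- M. Aoyagi, S. Watanabe. Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Networks*, 2005.
- A. T. Blomenhofer, A. Casarotti. Nondefectivity of invariant secant varieties. arXiv:2312.12335, 2023.
- P. Bürgisser, M. Clausen, M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.
- A. Conca, V. Welker. Lovász–Saks–Schrijver ideals and coordinate sections of determinantal varieties. *Algebra Number Theory*, 2019.
- B. Cullen, S. Estan-Ruiz, R. Danait, J. Li. A basin-selection perspective on grokking via singular learning theory. arXiv:2603.01192, 2026.
- J.-P. Demailly, J. Kollár. Semi-continuity of complex singularity exponents and Kähler–Einstein metrics on Fano orbifolds. *Ann. Sci. ENS*, 2001.
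- H. Derksen, V. Makam. Polynomial degree bounds for matrix semi-invariants. *Adv. Math.*, 2017.
- V. Elser. A network that learns Strassen multiplication. arXiv:1601.07227, 2016.
- H. Flanders. On spaces of linear transformations with bounded rank. *J. London Math. Soc.*, 1962.
- G. Graziani. Learning coefficients at exceptional singularities of fully connected polynomial neural networks. arXiv:2611.25863, 2026.
- A. Gromov. Grokking modular arithmetic. arXiv:2301.02679, 2023.
- J. He, L. Wang, F. Zhang, S. Chen, Z. Yang. Neural networks provably learn spectral representations for group composition. arXiv:2606.02993, 2026.
- E. Lau, Z. Furman, G. Wang, D. Murfet, S. Wei. The local learning coefficient: a singularity-aware complexity measure. arXiv:2308.12108, 2023.
- S. P. Lehalleur, R. Rimányi. Geometry of fibers of the multiplication map of deep linear neural networks. arXiv:2411.19920, 2024.
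- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? *ICLR*, 2022.
- B. Lovitz, F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. arXiv:2103.15633, 2021.
- D. Morwani et al. Feature emergence via margin maximization. *ICLR*, 2024.
- M. Mustață. Singularities of pairs via jet schemes. *J. Amer. Math. Soc.*, 2002.
- N. Nanda et al. Progress measures for grokking via mechanistic interpretability. *ICLR*, 2023.
- A. Power et al. Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177, 2022.
- R. Roth. Maximum-rank array codes and their application to crisscross error correction. *IEEE Trans. Inform. Theory*, 1991.
- M. Saito. On real log canonical thresholds. arXiv:0707.2308, 2007.
- S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge, 2009.
- S. Winograd. Some bilinear forms whose multiplicative complexity depends on the field of constants. *Math. Systems Theory*, 1977.
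- N. Yoshida, S. Watanabe. Upper bound of real log canonical threshold of tensor decomposition and its application to Bayesian inference. arXiv:2303.05731, 2023.

## Appendix A. Log Canonical Thresholds

For a complex polynomial map $F$, the *threshold* $\operatorname{lct}_\theta F$ is the supremum of those $s$ for which $|F-F(\theta)|^{-2s}$ is integrable near $\theta$. Equivalently, it is the supremum of those $s$ for which $\int e^{-|F-F(\theta)|^2/\varepsilon^2}=O(\varepsilon^{2s})$ on some neighbourhood. A constant map has threshold $0$.

We use four standard facts. The first is in Saito (2007), and the others are in Demailly and Kollár (2001) and Mustață (2002).

**(F1)** If $F$ and $\theta$ are real, the LLC of $|F-F(\theta)|^2$ satisfies $2\lambda\ge\operatorname{lct}_\theta F$.

**(F2)** The threshold depends only on the ideal generated by $F-F(\theta)$, and is monotone in that ideal. In particular, discarding equations cannot raise it.

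**(F3)** Let $F_\tau(u)$ be polynomial in $(\tau,u)$. If $\operatorname{lct}_0F_\tau$ has the same value for all $\tau\ne0$, then $\operatorname{lct}_0F_0$ is at most that value. Hence the threshold cannot rise if we freeze variables, replace equations by their lowest-weight parts for integer weights, or pass to a limit of base points with equal thresholds.

**(F4)** Thresholds of systems in disjoint variables add. A product of distinct variables has threshold $1$.

**Lemma A.1.** *Let $F(u,v)$ be homogeneous of degree $1$ in $u$, for positive weights with sum $\Sigma$. Suppose that $c_*=\operatorname{lct}_{(0,v_0)}F<\Sigma$. Then $F$ has zeros $(u,v)$ with $u\neq0$, with $v$ arbitrarily close to $v_0$, and with threshold at most $c_*$.*

*Proof.* Suppose not. By compactness there is $s\in(c_*,\Sigma)$ such that $|F|^{-2s}$ is integrable on the product of a weighted dyadic shell in $u$ and a small ball around $v_0$. The integrals over the smaller shells form a geometric series of ratio $2^{-2(\Sigma-s)}$. So $|F|^{-2s}$ is integrable near $(0,v_0)$, contradicting $s>c_*$. ∎

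## Appendix B. Proof of Theorem 4.1

### B.1 Upper bound

Take $U,V,W$ attaining $\kappa(\theta)$, and assign each covered neuron to one subspace that covers it. Denote perturbations by $\dot x_j,\dot y_j,\dot z_j$. Require all three perturbations of each uncovered neuron to be $O(\varepsilon)$. For a covered neuron, require this only of its covered vector.

Up to $O(\varepsilon)$, the neurons assigned to $U$ then change $\Phi$ by
$$\sum_jx_j\otimes\dot y_j\otimes z_j+\sum_jx_j\otimes(y_j+\dot y_j)\otimes\dot z_j .$$
The first sum is linear in $\dot y$. Given $\dot y$, the second is linear in $\dot z$. Both maps have bounded norm and rank at most $n^2\dim U$. Both sums are therefore $O(\varepsilon)$ on a fraction $\Omega(\varepsilon^{2n^2\dim U})$ of any fixed small neighbourhood.

Treating $V$ and $W$ in the same way, we find that $\{L=O(\varepsilon^2)\}$ has volume $\Omega(\varepsilon^{Kn+2n\kappa(\theta)})$. ∎

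### B.2 Lower bound

We prove a stronger bound that leaves some equations unused. Appendix D will need them.

Let $m=2\lfloor n/100\rfloor$, $k\le n/50$ and $h=n-k$. In each factor, call the first $k$ coordinates *low* and give them weight $0$. Call the others *high*, label them $a=1,\dots,h$, and give them weight $4h+2a$.

Put $\gamma=10h+1$, and let $E$ be the span of the coordinate tensors of total weight below $\gamma$. These are the coordinate tensors with at least two low indices, and those with one low index and high indices $a,b$ satisfying $a+b\le h$. Upper triangular matrices in each factor preserve $E$.

Let $\pi$ be the quotient map by $E$. For a tuple $\theta$ of complex neurons, write $c^E(\theta)=\operatorname{lct}_\theta(\pi\Phi)$. Let $0^{K}$ denote $K$ zero neurons. For a set $J$ of neurons, let $\theta_J^\pm$ consist of $m$ copies of $(\theta_j)_{j\in J}$, with $z$ negated in half of the copies.

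**Lemma B.1.** *Let $\theta$ have $K$ neurons, and let $J_1,\dots,J_m$ be disjoint sets of them. Let $K_1,\dots,K_m\ge0$ be integers with average $K-\sum_i|J_i|$. Then*
$$c^E(\theta)\ge\frac1m\sum_{i=1}^mc^E\big(\theta_{J_i}^\pm,0^{K_i}\big).$$

*Proof.* Let $g$ be a bounded probability density on $\mathbb C^n$ that is supported in a ball of small radius $r$, is continuous and positive at $0$, and has non-negative Fourier transform. Perturb $x_j,y_j$ uniformly in balls of radius $r$, and perturb $z_j$ according to $g$. Let $\varphi_j$ be the characteristic function of $\pi(x\otimes y\otimes z)$ for this random neuron.

Define $\varphi_0$ similarly, with $z\sim g$ and with $x,y$ uniform on a fixed ball containing all the small balls. Integrating over $z$ first shows that $\varphi_0\ge0$ and $|\varphi_j|\le C\varphi_0$.

Write $\varphi_J=\prod_{j\in J}\varphi_j$, and average over a Gaussian frequency $\psi$ of scale $1/\varepsilon$. By Hölder's inequality,
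$$\mathbb E\,e^{-|\pi\Phi-\pi\Phi(\theta)|^2/\varepsilon^2}\le\mathbb E_\psi\prod_{j=1}^K|\varphi_j|\le C'\prod_{i=1}^m\Big(\mathbb E_\psi\,|\varphi_{J_i}|^m\varphi_0^{K_i}\Big)^{1/m}.$$
Since $m$ is even, the $i$th expectation equals $\mathbb E\,e^{-|\pi\Phi|^2/\varepsilon^2}$ for a random tuple with bounded density. Rescale its last $K_i$ neurons by $(r^{1/3},r^{1/3},r^{-2/3})$, which preserves $\Phi$. As $r\to0$, the support shrinks to $(\theta^\pm_{J_i},0^{K_i})$, where $\Phi=0$. The claim follows. ∎

**Proposition B.2.** *If $n$ is sufficiently large and $K\le mk$, then every real $\theta$ satisfies $c^E(\theta)\ge Kn+n\kappa(\theta)/600$.*

*Proof.* Keep $h$ and $m$ fixed. For $l\le k$, let $c_l$ be the analogue of $c^E$ with $l$ low coordinates, and put $b_l=c_l(0^{ml})$. Lemma B.1 also holds for $c_l$. Set
$$\Gamma=3(\lfloor h/2\rfloor-m)\ge n+k+n/3 .$$
Call a set $J$ *free* if each of the families $(x_j)_{j\in J}$, $(y_j)_{j\in J}$ and $(z_j)_{j\in J}$ is linearly independent.

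**Step 1.** We show that a free set $J$ of size $s\le l$ satisfies
$$c_l\big(\theta_J^\pm,0^{m(l-s)}\big)\ge ms\Gamma+b_{l-s}.\tag{1}$$

After an upper triangular change of coordinates, each of the three families projects to a basis of the first $s$ coordinates. Scale the other coordinates to zero. By (F3), we may assume that the three families are bases of $\mathbb C^s$.

Let the $ms$ copied neurons vary only in the high coordinates, and the zero neurons only outside the first $s$ coordinates. Keep two kinds of equations.

- Equations outside $E$ with no index among the first $s$. The copied neurons enter these only through cubic terms.
- Equations with one index among the first $s$ and high indices $a,b$ satisfying $a+b>h$. These are quadratic and involve only the copied neurons.

Scale the perturbations of the copied neurons by $\tau$, divide the second kind by $\tau^2$, and let $\tau\to0$. The two kinds now have disjoint variables, and the first has threshold $b_{l-s}$.

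Index the copies by $i\le m$. The second kind includes
$$\sum_{i\le m}\sum_{j\in J}\pm\,\dot x_{ija}\,\dot y_{ijb}\,z_j\in\mathbb C^s,\qquad m<a\le h/2,\quad h<a+b\le h+m .$$
Give $\dot x_{ija}$ weight $i^2+2i(h-a)$ and $\dot y_{ijb}$ weight $-2ib$. The sum of these weights is uniquely minimised at $i=a+b-h$. Since the $z_j$ are independent, the lowest-weight parts generate the monomials $\dot x_{ija}\dot y_{ij,h+i-a}$. There are $ms\Gamma/3$ of them, in disjoint variables.

This system uses $\dot x$ only at labels at most $h/2$, and $\dot y$ only at labels above $h/2$. Its two cyclic analogues therefore use different variables. Now (F4) gives (1).

**Step 2.** We show by induction that $b_l\ge ml(h+l)$. This is trivial for $l=0$. Given the claim below $l$, inequality (1) yields, for $1\le s\le l$,
$$c_l\big(\theta_J^\pm,0^{m(l-s)}\big)\ge ms\Gamma+m(l-s)(h+l-s)\ge ml(h+l)+msn/3.\tag{2}$$

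Suppose that $b_l<ml(h+l)$. Among the zeros $\theta$ of $\pi\Phi$ with $ml$ neurons and $c_l(\theta)\le b_l$, take one with the most non-zero vectors.

This $\theta$ has an active neuron. Otherwise, give the zero vectors of each neuron equal weights summing to $1$. Then $\Phi$ is homogeneous of degree $1$ in these vectors, and the coordinate weights sum to $ml(h+l)$. Lemma A.1 produces a zero with more non-zero vectors and no larger threshold, contrary to our choice.

Apply Lemma B.1 with $J_1$ a single active neuron and $K_1=m(l-1)$, and with $J_i=\emptyset$ and $K_i=ml$ for $i>1$. By (2),
$$b_l\ge c_l(\theta)\ge\tfrac1m\,ml(h+l)+\big(1-\tfrac1m\big)b_l>b_l,$$
a contradiction. This proves the claim, and with it (2) for $s=0$.

**Step 3.** Appending a zero neuron leaves $\kappa$ unchanged. It raises $c^E$ by at most $n$, by (F2) and (F4). We may therefore assume that $K=mk$.

Choose $J_1,\dots,J_m$ in turn, each a largest free set of at most $k$ neurons not yet chosen. Put $N=\sum_i|J_i|$. Lemma B.1 with $K_i=m(k-|J_i|)$, together with (2), gives
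$$c^E(\theta)\ge Kn+Nn/3 .$$

If $|J_m|=k$, then $N=K\ge\kappa(\theta)$. Otherwise the three spans of $J_m$ cover every unchosen neuron, by maximality. Since $|J_m|\le N/m$, we get $\kappa(\theta)\le(1+3n/m)N\le200N$. ∎

Taking $k=\lfloor n/50\rfloor$ and applying (F1) and (F2) completes the proof of Theorem 4.1.

## Appendix C. Linear and Bilinear Systems

"Generic" means outside a proper Zariski closed set. A generic choice from a space defined over $\mathbb R$ can be taken real.

**Lemma C.1 (Generic projections).** *Let $X,Y$ be vector spaces, and let $P:X\to\mathbb C^{k_0}$ and $Q:Y\to\mathbb C^{k_0}$ be generic.*

1. *If $r\le k_0$ and $\mathcal A\subset X\otimes Y$ is a fixed variety of dimension less than $r(k_0-r)$, then $P\otimes Q$ kills no element of $\mathcal A$ of rank at least $r$.*
2. *If $\mathcal A$ is a fixed subspace of dimension at most $N$, and $2N/k_0+1\le k_0/2$, then every element of $\mathcal A\cap\ker(P\otimes Q)$ has rank at most $2N/k_0$. This intersection lies in $X'\otimes Y+X\otimes Y'$ for some $X',Y'$ of dimension at most $2N/k_0$, which are real if the data are real.*

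*Proof.* Fix $M$ of rank at least $r$, and choose bases in which it is diagonal with its first $r$ entries equal to $1$. The pairs $(P,Q)$ that kill $M$ form a cone. Its codimension is at least the codimension of its section by the subspace where $P,Q$ are supported on the first $r$ columns.

On that subspace the condition is $PQ^\top=0$. Requiring $P$ to have rank $i$ costs $(k_0-i)(r-i)$ conditions, and $Q$ must then satisfy $k_0i$ more. The total is at least $r(k_0-r)$. Taking the union over $M\in\mathcal A$ proves part 1.

For part 2, take $r=\lfloor2N/k_0\rfloor+1$. Let $X',Y'$ be the column and row spaces of an element $M_0$ of maximal rank in the intersection. If another element $M$ were non-zero in $(X/X')\otimes(Y/Y')$, then $M_0+\tau M$ would have larger rank for small $\tau\neq0$. This last argument is due to Flanders (1962). ∎

For a bilinear map $B$, write $B(A_1',A_2')$ for the span of its values on $A_1'\times A_2'$.

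**Lemma C.2 (Many copies of a bilinear system).** *There is an absolute constant $c_0\in(0,1)$ such that the following holds for large $h$. Let $B:A_1\times A_2\to Z$ be complex bilinear, let $q>0$, and suppose that all subspaces $A_i'\subset A_i$ satisfy*
$$\operatorname{codim}A_1'+\operatorname{codim}A_2'+c_0h\dim B(A_1',A_2')\ge q .$$
*Let $P:Z\to\mathbb C^{k_0}$ be generic, where $c_0^2k_0\ge1+q/h$. Then the system*
$$PB(\alpha_a,\beta_b),\qquad 1\le a\le h/2<b,\quad a+b\le h,$$
*in the variables $\alpha_a\in A_1$ and $\beta_b\in A_2$, has threshold at least $0.4hq$ at the origin.*

*Proof.* Consider a walk from $(d,d)$ that decreases a uniformly chosen coordinate by one at each step, and stops on reaching an axis. By the law of large numbers, we can fix $d$ so that its expected length is at least $1.9d$. Put
$$C_0=10^4d^2,\qquad c_0=\frac1{100C_0},\qquad e=\lceil C_0q/h\rceil .$$
An array $F=(f_{ab})\in(Z^*)^{d\times d}$ defines a bilinear form $B_F=\sum_{a,b}f_{ab}(B(\alpha_a,\beta_b))$ on $A_1^d\times A_2^d$.

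**Step 1.** We show that the cone $\mathcal V=\{F:\operatorname{rank}B_F<0.9dq\}$ has codimension at least $e$.

Suppose that a component has codimension $\sigma<C_0q/h$. At a generic point $F$ of it, let $r(a,b)$ be the rank of $B_F$ on the first $a$ copies of $A_1$ and the first $b$ copies of $A_2$. These ranks are locally constant on the component. So for every tangent vector $F'$, the form $B_{F'}$ vanishes on the product of the left and right kernels of that block.

Let $A_1'$ be the projection of the left kernel to copy $a$, and $A_2'$ the projection of the right kernel to copy $b$. Their codimensions are $r(a,b)-r(a-1,b)$ and $r(a,b)-r(a,b-1)$. The tangent vectors supported on entry $(a,b)$ form a subspace of $Z^*$ of codimension at most $\sigma$. Hence $\dim B(A_1',A_2')\le\sigma$, and the hypothesis gives
$$r(a,b)\ge\tfrac12\big(r(a-1,b)+r(a,b-1)\big)+\tfrac12(0.99q).$$
Averaging along the walk gives $r(d,d)\ge0.95\cdot0.99\,dq>0.9dq$, a contradiction.

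**Step 2.** By Step 1, no non-trivial combination of $e$ generic arrays $F_1,\dots,F_e$ lies in $\mathcal V$. Since $ed^2\le k_0$, we may take their entries to be distinct rows of $P$.

Let $g=\lfloor h/(2d)\rfloor$ and $u=\lfloor g/40\rfloor$. Form $g$ consecutive blocks of $d$ labels $a$, counting up from $1$. Form $g$ such blocks of labels $b$, counting down from $h$. Every equation in the block pair $(i,i')$ belongs to the system when $i'>i$.

Following Roth's construction, for $1\le\ell\le u$ place the array $\sum_{\nu\le e}\phi_{\ell\nu}(i)F_\nu$ in each block $(i,i+\ell)$. Here the $\phi_{\ell\nu}$ are arbitrary polynomials of degree below $u$. This gives a space of linear combinations of our equations, of dimension $eu^2\ge hq$.

In a non-zero member, the first non-zero block diagonal has at least $g-2u$ non-zero blocks. By block triangularity, its rank is at least $(g-2u)\,0.9dq\ge0.4hq$.

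**Step 3.** Let $\mathcal F$ be the system given by a basis of this space, and let $M_\psi$ be the matrix of the combination with coefficients $\psi$. For standard complex Gaussians $\alpha,\beta,\psi$,
$$\mathbb E\,e^{-|\mathcal F(\alpha,\beta)|^2/\varepsilon^2}=\mathbb E_\psi\det\big(I+M_\psi M_\psi^*/\varepsilon^2\big)^{-1}\le\mathbb E_\psi\big(1+c'|\psi|^2/\varepsilon^2\big)^{-0.4hq}.$$
Here $c'>0$ exists by Step 2 and compactness of the unit sphere. The right side is $O(\varepsilon^{2s})$ for every $s<0.4hq$. ∎

Write $T/(U,V,W)$ for the image of $T$ in the tensor product of the three quotient spaces.

**Lemma C.3 (Rank in a quotient).** $R\big(T/(U,V,W)\big)\ge R(T)-s(T)(\dim U+\dim V+\dim W)$.

*Proof.* Choose functionals $f_i$ that restrict to a basis of $U^*$ and whose slices have rank at most $s(T)$. Let $u_i\in U$ be the dual basis. The projection $1-\sum_iu_if_i$ has kernel $U$. Applying it to the first factor changes $T$ by $\sum_iu_i\otimes f_i(T)$, which has rank at most $s(T)\dim U$. It does not increase the ranks of slices in the other two factors, so we can repeat the argument there. ∎

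**Lemma C.4 (Pruning).** *Let $T'=\sum_{j\le N}x_j\otimes y_j\otimes z_j$ be real. Let $A_1',A_2'\subset\mathbb R^N$ and $S\subset W'$ be subspaces. Suppose that for all $\alpha\in A_1'$ and $\beta\in A_2'$,*
$$\sum_j\alpha_j\,y_j\otimes z_j\equiv0,\qquad\sum_j\beta_j\,x_j\otimes z_j\equiv0,\qquad\sum_j\alpha_j\beta_jz_j\in S,$$
*where $\equiv$ denotes equality after passing to the quotients by $U',V',W'$. Then*
$$R\big(T'/(U',V',W')\big)\le N-\dim A_1'-\dim A_2'+\#\{j:z_j\in S\}.$$

*Proof.* Choose a set $I$ of coordinates such that $A_1'\to\mathbb R^I$ is bijective. If $\beta\in A_2'$ is supported on $I$, then $\beta_jz_j\in S$ for each $j$. Such $\beta$ therefore form a space of dimension at most $\#\{j:z_j\in S\}$. Hence $A_2'$ maps onto $\mathbb R^{I'}$ for some $I'$ disjoint from $I$ with $|I'|\ge\dim A_2'-\#\{j:z_j\in S\}$.

Choose $\dot x\in A_1'\otimes\mathbb R^n$ with $\dot x_j=-x_j$ on $I$. Choose $\dot y\in A_2'\otimes\mathbb R^n$ with $\dot y_j=-y_j$ on $I'$. The three hypotheses give $\sum_j(x_j+\dot x_j)\otimes(y_j+\dot y_j)\otimes z_j\equiv T'$, and the terms indexed by $I\cup I'$ vanish. ∎

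## Appendix D. Proof of Theorem 5.1

### D.1 Separating covered and uncovered neurons

**Setup.** Let $k=2k_0\le n/50$ with $k_0$ large, and let $h=n-k$. Assume that $K\le c_1k_0^2$ for a sufficiently small absolute constant $c_1$. This ensures $K\le mk$, $K/n<k$, and the size conditions of Lemmas C.1 and C.2 whenever $N,q\le K$. Put $w=c_0n/4$.

Fix a real $\theta$ and real subspaces $U,V,W$ of dimension at most $n/2$. Let $\mathcal L$ be the set of uncovered neurons, and let $N=|\mathcal L|$.

Choose real coordinates in the three factors so that the low coordinates are generic among functionals vanishing on $U$, $V$ and $W$ respectively. Let $P$ set the high coordinates to zero. Write $\bar x$ for the first $k_0$ coordinates of $x$, and $\tilde x$ for the next $k_0$. The latter are chosen after the former. We use the following objects.

- The relation space $A_1=\{\alpha:\sum_{j\in\mathcal L}\alpha_j\,\bar y_j\otimes\bar z_j=0\}$, its cyclic analogues $A_2,A_3$, and their dimensions $\nu_1,\nu_2,\nu_3$.
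- The bilinear map $B(\alpha,\beta)=\sum_{j\in\mathcal L}\alpha_j\beta_jz_j\bmod W$ on $A_1\times A_2$, and its cyclic analogues.
- The rank $\rho$ of the differential of $\Phi$, in dimension $k$, at $(Px_j,Py_j,Pz_j)_{j\in\mathcal L}$.
- The tuple $\theta'$ of covered neurons, modified by keeping one covered vector of each and applying $P$ to the other two.

**Proposition D.1.** *Suppose that, for some $D\ge0$, all real subspaces $A_i'\subset A_i$ satisfy*
$$\dim A_1'+\dim A_2'\le D+w\dim B(A_1',A_2'),\tag{3}$$
*together with the two cyclic analogues. Then*
$$2\lambda(\theta)\ge(K-N)n+\frac{n\kappa(\theta')}{600}+\rho+h(3N-1.8D).\tag{4}$$

*Proof.* **Step 1: a degeneration.** Use the weights and $\gamma$ of Appendix B.2. Multiply all high coordinates of $\theta$ by $\tau^\gamma$. For $\tau\ne0$ this preserves the threshold of $\Phi$.

Each kept covered vector has only high coordinates, so it is multiplied by $\tau^\gamma$. Scale its perturbation by $\tau^\gamma$ as well. The covered neurons then contribute $\tau^\gamma$ times a map that tends to the germ of $\Phi$ at $\theta'$.

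For an uncovered neuron, scale the perturbation of a high coordinate by $\tau^{\text{weight}}$ and that of a low coordinate by $\tau$. Its contribution to an equation of total weight $\mu$ is then divisible by $\tau^\mu$.

Subtract the constant terms. Divide an equation of weight $\mu$ by $\tau$ if $\mu=0$, and by $\tau^{\min(\mu,\gamma)}$ otherwise. No equation has $\mu=\gamma$, because $\gamma$ is odd. Now let $\tau\to0$.

The equations outside $E$ retain only the covered neurons. They have threshold $c^E(\theta')$, which by Proposition B.2 is at least the first two terms of (4).

The equations in $E$ retain only the uncovered neurons. Those with three low indices form a linear system of rank $\rho$ in the low perturbations. The others involve only high perturbations. They include
$$\sum_{j\in\mathcal L}\dot x_{ja}\,\bar y_j\otimes\bar z_j\quad(a\le h),\qquad\sum_{j\in\mathcal L}\dot x_{ja}\dot y_{jb}\,\tilde z_j\quad(a\le h/2<b,\ a+b\le h),$$
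and their cyclic analogues.

The three linear families have total rank $h(3N-\nu_1-\nu_2-\nu_3)$. Modulo them, the vectors $(\dot x_{ja})_j$, $(\dot y_{ja})_j$ and $(\dot z_{ja})_j$ range over $A_1$, $A_2$ and $A_3$. The three quadratic families use disjoint variables. By (F1)–(F4), $2\lambda(\theta)$ is at least the sum of the thresholds of all these systems.

**Step 2: the quadratic families.** Taking one subspace to be zero in (3) gives $\nu_i\le D$. Put $q=\nu_1+\nu_2-D$, so that $q\le N$.

Let $A_1',A_2'$ be complex subspaces with $S=B(A_1',A_2')$, and let $A_1'',A_2''$ be their complex conjugates. The pairs
$$(A_1'+A_1'',\;A_2'\cap A_2'')\qquad\text{and}\qquad(A_1'\cap A_1'',\;A_2'+A_2'')$$
are defined over $\mathbb R$. The map $B$ sends both into the sum of $S$ and its conjugate. Their dimension sums average to $\dim A_1'+\dim A_2'$. So (3) holds for complex subspaces with $2w\le c_0h$ in place of $w$.

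By Lemma C.2, the first quadratic family has threshold at least $0.4hq$. This is trivially true if $q\le0$. With $\nu=\nu_1+\nu_2+\nu_3\le3D$, the linear and quadratic families together contribute at least
$$h(3N-\nu)+0.4h(2\nu-3D)\ge h(3N-1.8D).\qquad∎$$

### D.2 Proof of the theorem

Write $R=R(T)$ and $\kappa=\kappa(\theta)$, and take $k_0=\lfloor\delta n/100\rfloor$. Choose $U,V,W$ to minimise $w\Delta+N$, where $\Delta=\dim U+\dim V+\dim W$. Since $w\le n$,
$$w\Delta+N\le\kappa\le n\Delta+N .$$
For $\eta$ small, the setup above applies.

**Step 1: verifying (3).** Put
$$t=\frac{3\kappa}{w}+\frac{8\kappa}{k_0},\qquad R'=R-t\,s(T),\qquad D=N-R'.$$
By Lemma C.3, every quotient of $T$ by subspaces of total dimension at most $t$ has rank at least $R'$. Applying this to $(U,V,W)$ shows that $D\ge0$.

Take real $A_1',A_2'$, and put $\sigma=\dim B(A_1',A_2')$. If $w\sigma\ge2N$, then (3) is trivial, so assume that $\sigma<2N/w$. Let $S\supset W$ be the preimage of $B(A_1',A_2')$. At most $w\sigma$ neurons of $\mathcal L$ have $z_j\in S$, since otherwise replacing $W$ by $S$ would lower $w\Delta+N$.

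Work modulo $U,V,W$, and apply Lemma C.1(2) to the span of the $y_j\otimes z_j$ and to the span of the $x_j\otimes z_j$, for $j\in\mathcal L$. Adjoin the four resulting subspaces, and $S$, to $U,V,W$. This gives $U',V',W'$ that satisfy the hypotheses of Lemma C.4 and have total dimension at most $\Delta+8N/k_0+\sigma\le t$. Hence
$$R'\le N-\dim A_1'-\dim A_2'+w\sigma,$$
which is (3). The cyclic analogues follow in the same way.

**Step 2: the covered neurons.** We show that $\kappa(\theta')\ge w\Delta/3$. Let $U'',V'',W''$ attain $\kappa(\theta')$. Their dimensions are at most $K/n<k$. Put
$$V^\sharp=V+\operatorname{span}\{y_j:Py_j\in V''\},$$
and define $W^\sharp$ likewise. By genericity, any set of at most $k$ vectors $y_j$ that is independent modulo $V$ has independent images under $P$. So $\dim V^\sharp\le\dim V+\dim V''$, and similarly for $W^\sharp$.

Consider a neuron outside $\mathcal L$ that is not covered by $(U\cap U'',V^\sharp,W^\sharp)$. Its only covered vector was $x_j\in U$, and its counterpart $(x_j,Py_j,Pz_j)$ in $\theta'$ is not covered by $(U'',V'',W'')$. Minimality of $w\Delta+N$ therefore gives $w\dim U\le\kappa(\theta')$. The same holds for $V$ and $W$.

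**Step 3.** Substitute $N=R'+D$ in (4), discard $\rho$, and use $2n-3k-1.8h\ge n/10$. This gives
$$2\lambda(\theta)-Kn\ge(2n-3k)R'+\frac{nD}{10}+\frac{nw\Delta}{1800}.$$
Since $D+n\Delta\ge\kappa-R$, the last two terms sum to at least $2cn(\kappa-R)$ for an absolute constant $c>0$.

We have $3k\le\delta n/2$. For $\eta$ small in terms of $\delta$, we also have $2t\,s(T)\le\min(c,\delta/2)\,\kappa$. Therefore
$$(2n-3k)R'\ge(2-\delta/2)nR-2nt\,s(T)\ge(2-\delta)nR-cn(\kappa-R).$$
Adding the two estimates proves the theorem. ∎

## Appendix E. Proof of Theorem 5.3

### E.1 Short decompositions

A multiset of non-zero vectors is *connected* if its span is not the direct sum of the spans of two non-empty complementary parts. We use the following result.

**Splitting theorem** (Lovitz and Petrov, Theorem 4). *Consider a connected multiset of at least two non-zero product tensors with three factors. If the factors span spaces of dimensions $d_1,d_2,d_3$, then the tensors span a space of dimension at least $d_1+d_2+d_3-2$.*

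We have $T_G=\frac1n\sum_\chi\chi\otimes\chi\otimes\bar\chi$. A *block* is either one neuron equal to the term of a real character, or three neurons that lie in the plane of a conjugate pair and sum to its two terms. Blocks of the second kind exist by Gauss's method for multiplying complex numbers.

**Lemma E.1.** *Let a real solution have $n_1+3n_2+D$ active neurons. Then $D\ge0$, and all but at most $7D$ of them form blocks belonging to distinct characters.*

*Proof.* Consider the active neurons together with the negatives of the Fourier terms, and split this multiset into connected components over $\mathbb C$. Each component sums to zero. The Fourier terms are independent, so each component contains a neuron. Neurons are real, so each component is stable under conjugation.

Suppose that a component has $r$ neurons, $a$ real characters and $b$ conjugate pairs. Put $f=a+2b$. The splitting theorem gives
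$$r+f-1\ge d_1+d_2+d_3-2\ge3f-2 .$$
Hence its surplus $e=r-a-3b$ is at least $a+b-1$. If $f=0$, then $e=r>0$, so $e\ge0$ in all cases.

If $e=0$, then $a+b=1$ and every $d_i=f$, so the neurons of the component form a block. If $e\ge1$, then $r\le e+3(a+b)\le4e+3\le7e$. The surpluses sum to $D$. ∎

In particular, the solutions with exactly $R$ active neurons are the Gauss–Fourier circuits.

**Lemma E.2.** *Embed a block in dimension $k\ge2$ by injective maps on its three lines or planes. The differential of $\Phi$ there has rank $3k-2$ for one neuron and $9k-10$ for three.*

*Proof.* The first case is immediate. In the second, every non-zero real slice of complex multiplication has rank $2$. So no two of the $x_j$ are proportional, since a functional killing both would give a slice of rank at most $1$. The same holds for the $y_j$ and the $z_j$.

Any two of the neurons therefore have tangent spaces that together span the $2\times2\times2$ space. Moreover, the three matrices $y_j\otimes z_j$ are independent, and likewise cyclically. Each further coordinate in each factor thus adds $3$ to the rank. The total is $8+9(k-2)$. ∎

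### E.2 Proof of the theorem

Put $\Lambda=Kn+2nR-2n_1-10n_2$.

**Step 1: the upper bound.** At a Gauss–Fourier circuit, keep one vanishing vector of each inactive neuron equal to zero. Each one-neuron block has a $2$-dimensional family of rescalings. By Lemma E.2 with $k=2$, each triple moves within its planes along a manifold of dimension $18-8=10$ without changing its sum. The zero set thus contains a submanifold of codimension
$$(K-R)n+3nR-2n_1-10n_2=\Lambda .$$
Hence $2\lambda(\theta)\le\Lambda$.

**Step 2: reduction to short decompositions.** Put $\delta'=\min(10^{-5},c_0/4)$. Apply Theorem 5.1 with $\delta=c\delta'/2$, and note that $R\le3n/2$. If $\kappa(\theta)>R+\delta'n$, then
$$2\lambda(\theta)\ge\Lambda+c\delta'n^2/4\ge\Lambda+n/10 .$$

Suppose instead that $\kappa(\theta)\le R+\delta'n$. By Lemma C.3, a cover of total dimension $\Delta$ leaves at least $R-2\Delta$ neurons uncovered. It therefore costs at least $R+(n-2)\Delta$, so the optimal cover is trivial. Thus $\theta$ has $N=R+D$ active neurons, with $0\le D\le\delta'n$.

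We now use the setup of Appendix D.1 with $U=V=W=0$ and $k_0=\lfloor n/500\rfloor$.

**Step 3: verifying (3).** Let $\mathcal A$ be the span of the $y_j\otimes z_j$ over active neurons. By Lemma C.1(2), any element killed by the projection to the first $k_0$ coordinates has rank at most $r=2N/k_0=O(1)$.

Take an element of $\mathcal A$ of rank at most $r$, and subtract the contribution of the at most $7D$ neurons outside blocks. What remains is block diagonal in the Fourier basis and has rank at most $r+7D$. It therefore involves at most $r+7D$ blocks. So the elements of rank at most $r$ form a variety of dimension at most
$$7D+3(r+7D)<k_0-1 .$$
By Lemma C.1(1), no non-zero element of this variety is killed.

Thus $A_1$ consists of true relations among the $y_j\otimes z_j$, and likewise for $A_2$ and $A_3$. If $B(A_1',A_2')=0$, Lemma C.4 with trivial quotients gives $\dim A_1'+\dim A_2'\le D$. In particular, $\nu_i\le D$. If $B(A_1',A_2')\ne0$, then $\dim A_1'+\dim A_2'\le2D\le D+w$. This proves (3).

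**Step 4: the rank $\rho$.** For planes $X,Y,Z\subset\mathbb C^k$, let
$$\Omega=X\otimes Y\otimes\mathbb C^k+X\otimes\mathbb C^k\otimes Z+\mathbb C^k\otimes Y\otimes Z .$$
Its dimension is at most $12k$. For generic independent choices $\Omega_0,\Omega_1,\dots$, put $a_i=\dim\big(\Omega_0\cap(\Omega_1+\dots+\Omega_i)\big)$.

The stationarity lemma (Blomenhofer and Casarotti, Lemma 3.2) applies to an equivariant family of subspaces of an irreducible module, here the $\mathrm{GL}_k^3$-module $(\mathbb C^k)^{\otimes3}$. It states that $a_{i+1}=a_i>0$ forces $\Omega_1+\dots+\Omega_i$ to be the whole module. Since $a_i$ is non-decreasing and at most $12k$, the inequality $a_i>0$ implies $(i+12k)\,12k\ge k^3$. For large $n$, any $n$ generic spaces $\Omega$ are therefore independent.

Distinct blocks occupy independent lines and planes, so their images under $P$ are jointly generic. Extend the lines to generic planes. The tangent spaces of each block lie in the corresponding $\Omega$, so the ranks in Lemma E.2 add. Hence
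$$\rho\ge3k(N-7D)-2n_1-10n_2 .$$

**Step 5.** Substituting in (4), and using $k\le n/250$,
$$2\lambda(\theta)\ge\Lambda+D(2n-1.8h-21k)\ge\Lambda+Dn/10 .$$
Together with Step 1 and Lemma E.1, this proves the theorem. For odd $p$ we have $n_1=1$ and $n_2=(p-1)/2$, so $\Lambda=Kp+3(p-1)^2$. ∎

## Appendix F. Proofs for Quadratic Networks

Put $n=p-1$, and let $x_j,y_j,z_j$ be the mean-zero parts of $u_j,u_j',2v_j$. We have
$$T_G=T_0+\tfrac1p\,\mathbf 1\otimes\mathbf 1\otimes\mathbf 1,$$
where $T_0$ has mean zero in each index. So $R-1\le R(T_0)\le R$ and $s(T_0)\le2\sqrt p$.

Projecting the residual orthogonally to mean zero in each index gives $\Phi(x,y,z)-T_0$. The map from the weights to $(x,y,z)$ is linear and surjective. At every solution, therefore,
$$\lambda^Q(\theta)\ge\lambda(x,y,z).\tag{5}$$

### F.1 Proof of Theorem 6.1

The lower bounds follow from (5) and Theorem 5.1, applied with a smaller $\delta$. Replacing $Kn$ by $Kp$ costs $K\le\eta pR$, since $R\ge p$.

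For the upper bound, realise $T_0$ by the cross terms of $R$ neurons with mean-zero vectors, and fix these neurons. Require $p-1$ further neurons to have constant $u$, and all remaining neurons to have constant $u'$. The centred residual is then a mean-zero function of $a$ plus a mean-zero function of $b$. Its vanishing amounts to $2p(p-1)$ equations.

Take $p-1$ neurons with $(u,u')=(e_a,0)$ for distinct $a$, and $p-1$ neurons with $(u,u')=(0,e_b)$ for distinct $b$. At and near these values, the equations determine the output weights of those neurons uniquely and smoothly. The zero set thus contains a submanifold of codimension
$$3pR+(K-R)(p-1)+2p(p-1)\le Kp+2pR+2p^2 .$$
Comparing this with (5) and Theorem 5.1 gives the bound on $\kappa$ for selected solutions.

For modular addition, write $\alpha=2\pi fa/p$ and $\beta=2\pi fb/p$, where $1\le f\le(p-1)/2$. Then
$$(\cos\alpha+\cos\beta)^2+(\sin\alpha-\sin\beta)^2=2+2\cos(\alpha+\beta),$$
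$$(\sin\alpha+\cos\beta)^2+(\cos\alpha+\sin\beta)^2=2+2\sin(\alpha+\beta).$$
Give the two pairs the output vectors $\cos(2\pi f\,\cdot/p)/p$ and $\sin(2\pi f\,\cdot/p)/p$. Summing over $f$ yields a solution with $2(p-1)$ neurons, because centring removes the constants. Fixing these neurons and setting $v_j=0$ for the others gives codimension at most $Kp+4p^2$. ∎

### F.2 Proof of Theorem 6.2

At a solution, $\operatorname{Tr}H$ is the squared Frobenius norm of the Jacobian of the residual. Put $t_j=|x_j||y_j||z_j|$. Projecting as above and using the AM–GM inequality,
$$\operatorname{Tr}H\ge n\sum_j\big(|y_j|^2|z_j|^2+|x_j|^2|z_j|^2+|x_j|^2|y_j|^2\big)\ge3n\sum_jt_j^{4/3}.$$

Let $U,V,W$ attain $\kappa=\kappa(\theta)$. Their total dimension is at most $K/n\le n/2$. Let $T'$ be the orthogonal projection of $T_0$ to $U^\perp\otimes V^\perp\otimes W^\perp$. Each flattening of $T_0$ has $n$ singular values, all equal to $\sqrt p$. Hence
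$$\frac{pn}2\le\|T'\|^2=\langle T_0,T'\rangle\le\sqrt p\sum_{j\text{ uncovered}}t_j\le\sqrt p\;\kappa^{1/4}\Big(\sum_jt_j^{4/3}\Big)^{3/4}.$$
It follows that $\kappa\,(\operatorname{Tr}H)^3=\Omega(p^9)$. Theorem 4.1 and (5) now give the stated inequality. Since $\kappa\le K$, we also get $\operatorname{Tr}H=\Omega(p^3K^{-1/3})$.

For the matching upper bound, take $\ell=\lfloor K/(2n)\rfloor$ copies of the solution in Appendix F.1, with output weights divided by $\ell$. Set the other neurons to zero. Rescale each neuron so that all its entries are $O(\tau/\sqrt p)$, where $\tau^3=\sqrt p/\ell$. Each active neuron then contributes $O(p\tau^4)$ to the trace. The total is $O(p^2\ell\tau^4)=O(p^3K^{-1/3})$. ∎
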